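\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FF}{\mathrm{FF}}
\newcommand{\FAS}{\mathrm{FAS}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\textbf{A Short Derivation of the Falsification Adaptive Set}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which coefficients remain when a refuted linear instrumental variable model is weakened as little as possible? Masten and Poirier showed that they form a union of simplices whose vertices are just-identified 2SLS estimands. With one endogenous variable this union is an interval. We give a short proof of their theorem for any number of endogenous variables and instruments. Given a point outside one of the simplices, we take the absolute values of its barycentric coordinates and rescale them to sum to one. This shrinks the exclusion violations of the corresponding instruments by a common factor. Helly's theorem, whose one-paragraph proof we include, extends the improvement to all instruments. The argument needs neither Farkas' lemma nor sign normalizations, allows irrelevant instruments, and removes an affine independence assumption from the original result.
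\end{abstract}

\noindent\textbf{JEL classification:} C18; C26; C51

\medskip
\noindent\textbf{Keywords:} Instrumental Variables, Falsification, Partial Identification, Helly's Theorem

\section{Introduction}

A linear model with more instruments than endogenous variables can be contradicted by the population distribution of the data. \citet{MP2018,MP2021}, henceforth MP, respond by allowing each instrument a bounded direct effect on the outcome. They call the minimal bounds that restore compatibility with the data the \emph{falsification frontier}. The coefficients compatible with some point of that frontier form the \emph{falsification adaptive set}.

Their main theorem computes this set. With $K$ endogenous variables, any $K+1$ instruments give $K+1$ just-identified two-stage least squares (2SLS) estimands, and these span a simplex. The falsification adaptive set is the union of all such simplices. This is MP's theorem 4. Their theorem 2 treats $K=1$, where the union is an interval and irrelevant instruments are allowed.\footnote{Result numbers, and descriptions of MP's proofs, refer to the long working paper \citep{MP2018}. The journal article \citep{MP2021} treats $K=1$ in its text and general $K$ in its supplement. The working paper also has separate results on heterogeneous treatment effects, which we do not revisit.}

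The hard part is to show that, at a coefficient outside every simplex, the exclusion restrictions are violated by more than is necessary. MP look for a direction in which a small step reduces the violations. This leads them to normalize the signs of the instruments, to relate the convex hull of the estimands to the convex hull of the first stage coefficients, and to apply Carath\'eodory's theorem and Farkas' lemma. Instruments whose violation is zero need a further argument on a subspace. In all, their proof uses eleven lemmas.

We instead ask for a point at which all violations shrink \emph{by a common factor}. For $K+1$ instruments there is a one-line formula for such a point. For a fixed factor, the requirement on each instrument is a convex constraint, so Helly's theorem passes from $K+1$ instruments to all of them. Zero violations need no separate argument, since a multiple of zero is zero. The proof has two short lemmas, one of which is Helly's theorem, and takes only elementary linear algebra as given. It yields both of MP's theorems at once, under a weaker assumption.

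Section \ref{sec:model} states the results and explains the argument. Appendix \ref{sec:lit} discusses earlier work, including the ideas we borrow from MP and from approximation theory. Appendix \ref{sec:proofs} gives complete proofs.

\section{The Linear Model with Possibly Invalid Instruments}\label{sec:model}

\subsection{Model and Identified Set}

Let
\begin{equation}\label{eq:outcome}
	Y = X'\beta + Z'\gamma + U .
\end{equation}
Here $X \in \R^K$ collects the endogenous variables and $Z \in \R^L$ the instruments. The vectors $\beta$ and $\gamma$ are unknown constants, and the unobserved $U$ includes any intercept. We take the distribution of $(Y,X,Z)$ as known, with finite second moments.

\begin{assumption}[Sufficient variation]\label{as:var}
$\var(Z)$ is nonsingular.
\end{assumption}

\begin{assumption}[Exogeneity]\label{as:exo}
$\cov(Z,U) = 0$.
\end{assumption}

Write $\psi = \var(Z)^{-1}\cov(Z,Y)$ for the reduced form and $\Pi = \var(Z)^{-1}\cov(Z,X)$ for the first stage. Denote the rows of $\Pi$ by $\pi_1',\ldots,\pi_L'$. The \emph{relevant} instruments are those in $\cR = \{\ell : \pi_\ell \neq 0\}$. A set of indices used as a subscript selects the corresponding rows.

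\begin{assumption}[Relevance]\label{as:rel}
$|\cR| \geq K$, and $\Pi_J$ is nonsingular for every $J \subseteq \cR$ with $|J| = K$.
\end{assumption}

The baseline model sets $\gamma = 0$. MP's relaxations of it are indexed by $\delta \in \R^L_{\geq 0}$.

\begin{assumption}[Partial exclusion]\label{as:excl}
$|\gamma_\ell| \leq \delta_\ell$ for $\ell = 1,\ldots,L$.
\end{assumption}

The identified set $\cB(\delta)$ consists of the values of $\beta$ compatible with the data, equation \eqref{eq:outcome}, and these assumptions. The model is falsified at $\delta$ when $\cB(\delta)$ is empty. For $b \in \R^K$, define
\[
	r_\ell(b) = \psi_\ell - \pi_\ell' b
	\qquad\text{and}\qquad
	\delta_\ell(b) = |r_\ell(b)| ,
\]
and stack these into $L$-vectors $r(b)$ and $\delta(b)$. We call $\delta_\ell(b)$ the \emph{violation} of instrument $\ell$ at $b$. For vectors, $u \leq v$ is meant componentwise, and $u < v$ means $u \leq v$ and $u \neq v$. Throughout, $J$ denotes a $K$-element subset of $\cR$, and
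\[
	\beta^J = \Pi_J^{-1}\psi_J
\]
is the unique solution of $r_J(b) = 0$. The next lemma restates MP's description of the identified set and their interpretation of $\beta^J$.

\begin{lemma}\label{lem:id}
Suppose assumptions \ref{as:var}--\ref{as:excl} hold. Then $\cB(\delta) = \{ b \in \R^K : \delta(b) \leq \delta \}$. Also, $\beta^J$ is the 2SLS estimand for $\beta$ when $Z_J$ are the excluded instruments and the other components of $Z$ are controls.
\end{lemma}

\subsection{The Falsification Frontier and the Falsification Adaptive Set}

\begin{definition}[MP]
The \emph{falsification frontier} and the \emph{falsification adaptive set} are
\begin{align*}
	\FF &= \big\{ \delta \in \R^L_{\geq 0} : \cB(\delta) \neq \emptyset, \text{ and } \cB(\tilde\delta) = \emptyset \text{ whenever } 0 \leq \tilde\delta < \delta \big\}, \\
	\FAS &= \bigcup_{\delta \in \FF} \cB(\delta) .
\end{align*}
\end{definition}

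A \emph{block} is a set of $K+1$ relevant instruments. If $|\cR| = K$, we let $\cR$ itself be the only block. For each block $S$ put
\[
	\cP_S = \conv\{ \beta^J : J \subseteq S \},
	\qquad\text{and let}\qquad
	\cP = \bigcup_{\text{blocks } S} \cP_S .
\]

\begin{theorem}\label{thm:main}
Suppose assumptions \ref{as:var}--\ref{as:rel} hold. Then $\cB(\delta(b)) = \{b\}$ for every $b \in \cP$, and
\[
	\FF = \{ \delta(b) : b \in \cP \},
	\qquad
	\FAS = \cP .
\]
\end{theorem}

Here is the idea of the proof. Within a block, each $r_\ell$ vanishes at all vertices of $\cP_S$ but one. Up to scale, the violations are therefore the absolute values of the barycentric coordinates. Inside the simplex these coordinates are nonnegative and sum to one, so no violation can fall unless another rises. Outside, their absolute values sum to more than one. Dividing the absolute values by their sum gives the coordinates of a better point.

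For example, let $K = 2$ and $\delta(b) = (|b_1|, |b_2|, |1 - b_1 - b_2|)$. The vertices are $(1,0)$, $(0,1)$, and $(0,0)$. The point $(1,1)$ has barycentric coordinates $(1,1,-1)$. The rescaled absolute values $(\frac13,\frac13,\frac13)$ are the coordinates of the point $(\frac13,\frac13)$, where every violation is a third as large.

A point outside $\cP$ can be improved in this way on each block separately. Helly's theorem then supplies one point that improves it on all blocks together.

\begin{remark}\label{rem:compare}
For general $K$, MP's assumption A1$^\prime$ requires that any $K$ rows of $\Pi$ be linearly independent and that any $K+1$ rows be affinely independent. The first requirement alone gives assumption \ref{as:rel}, with $\cR = \{1,\ldots,L\}$. So theorem \ref{thm:main} contains their theorems 3 and 4 and their propositions 4 and 5, and shows that the second requirement is unnecessary.
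\end{remark}

\begin{remark}
Assumption \ref{as:rel} cannot be weakened to $\operatorname{rank}(\Pi) = K$. Let $K = 2$ and $\delta(b) = (|b_1|, |1-b_1|, |b_2|, |1-b_2|)$. The model is not falsified exactly when $\delta_1 + \delta_2 \geq 1$ and $\delta_3 + \delta_4 \geq 1$. Hence $(\frac12,\frac12,\frac12,\frac12) \in \FF$, and the center of the unit square is in the FAS. But the just-identified estimands available from any three instruments span only one side of that square.
\end{remark}

\subsection{Scalar Parameters}

For a single coefficient, or any linear combination of coefficients, only the extreme estimands matter. The following result contains MP's corollary 4.

\begin{corollary}\label{cor:linear}
Suppose assumptions \ref{as:var}--\ref{as:rel} hold. Then for every $\alpha \in \R^K$,
\[
	\{ \alpha' b : b \in \FAS \} = \Big[ \min_J \alpha'\beta^J, \ \max_J \alpha'\beta^J \Big].
\]
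\end{corollary}

With one endogenous variable, assumption \ref{as:rel} says only that $\Pi \neq 0$. This gives MP's theorem 2 and proposition 2 under their original hypotheses.

\begin{corollary}\label{cor:K1}
Suppose assumptions \ref{as:var} and \ref{as:exo} hold, $K = 1$, and $\cov(Z,X) \neq 0$. Then
\[
	\FAS = \left[ \min_{\ell : \pi_\ell \neq 0} \frac{\psi_\ell}{\pi_\ell}, \ \max_{\ell : \pi_\ell \neq 0} \frac{\psi_\ell}{\pi_\ell} \right]
	\qquad\text{and}\qquad
	\FF = \{ \delta(b) : b \in \FAS \}.
\]
\end{corollary}

\begin{remark}\label{rem:K1}
This special case can also be seen directly. For relevant $\ell$, the violation $\delta_\ell(b)$ is proportional to the distance from $b$ to $\psi_\ell/\pi_\ell$, and the other violations are constant. From inside the interval, any move increases the distance to one of the endpoints. From outside, moving to the nearer endpoint reduces all the distances. These two facts can replace steps 1 and 2 in the proof of theorem \ref{thm:main}.
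\end{remark}

\section{Conclusion}

MP's formula for the falsification adaptive set rests on two facts. For $K+1$ conflicting instruments, the exclusion violations are scaled absolute barycentric coordinates. For more instruments, a proportional reduction of the violations is feasible as soon as it is feasible for every $K+1$ of them. Arguing from these facts shortens the proof and also weakens the relevance condition it requires.

\appendix

\section{Related Literature}\label{sec:lit}

\subsubsection*{Falsification Adaptive Sets}

The model, the definitions, and the formulas in section \ref{sec:model} are due to MP. So are parts of the proof. Their lemmas 3, 4, and 8 introduce barycentric coordinates on a block, and part 1 of our lemma \ref{lem:block} is a condensed form of their lemma 5. Step 3 of our main proof corresponds to their lemmas 12 and 13, and they too swap one instrument at a time to treat linear functionals. Our contribution is the argument for points outside $\cP$. Part 2 of lemma \ref{lem:block} and Helly's theorem take the place of their lemmas 7, 9, 10, and 11, together with the theorems of Farkas and Carath\'eodory on which those depend.

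\citet{AW2026} extend the falsification adaptive set to combinations of exclusion and exogeneity failures, and give another derivation from the 2SLS criterion. They note that some violation rises and another falls as one moves through the interval, which is the idea behind the first fact in remark \ref{rem:K1}. Their model has one endogenous variable. For $K > 1$ we know of no earlier proof besides MP's.

\subsubsection*{Inconsistent Linear Systems}

The reduction to $K+1$ equations is classical in Chebyshev approximation. It goes back to \citet{VP1911}, who found the minimax error of an inconsistent system in $K$ unknowns from its subsystems of $K+1$ equations. \citet{RS1950} treated this problem with the theorem of \citet{Helly1923}. Step 2 of our main proof adapts their method. When no violation at $b$ is zero, it amounts to dividing each equation by its own violation at $b$. The point constructed in lemma \ref{lem:block} is then the classical solution with equal absolute errors. The proof we give of Helly's theorem is that of \citet{Radon1921}.

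\subsubsection*{Multicriteria Optimization}

The FAS is the Pareto set for minimizing $\delta_1(\cdot),\ldots,\delta_L(\cdot)$. \citet{Ward1989} and \citet{EN2002} study when such sets are determined by a few criteria at a time, the latter using Helly's theorem. The standard reduction to $K+1$ convex criteria concerns \emph{weak} Pareto optimality. That notion is too permissive here, since every $b$ with one zero violation is weakly optimal. Asking for a proportional reduction of each criterion, rather than a strict one, avoids this problem.

\section{Proofs for section \ref{sec:model}}\label{sec:proofs}

\begin{proof}[Proof of lemma \ref{lem:id}]
A candidate $(b,g)$ for $(\beta,\gamma)$ satisfies \eqref{eq:outcome} exactly when $U = Y - X'b - Z'g$. In that case
\[
	\cov(Z,U) = \var(Z)\big( r(b) - g \big).
\]
So assumption \ref{as:exo} holds if and only if $g = r(b)$, and assumption \ref{as:excl} then reads $\delta(b) \leq \delta$. The just-identified 2SLS estimand solves $\cov(Z,U) = 0$ subject to $g_J = 0$. It therefore solves $r_J(b) = 0$.
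\end{proof}

The proof of theorem \ref{thm:main} uses two lemmas. The first concerns a single block.

\begin{lemma}\label{lem:block}
Suppose assumptions \ref{as:var} and \ref{as:rel} hold. Let $S$ be a block and let $b \in \R^K$.
\begin{enumerate}
\item If $b \in \cP_S$, then $\delta_S(x) \leq \delta_S(b)$ implies $x = b$.
\item If $b \notin \cP_S$, then $\delta_S(b) \neq 0$, and $\delta_S(x) = t\,\delta_S(b)$ for some $x \in \R^K$ and $t \in [0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:block}]
Suppose first that $r_S(p) = 0$ for some $p$. Then $p = \beta^J$ for every $J \subseteq S$, so $p$ is the only zero of $r_S$ and $\cP_S = \{p\}$. Both parts follow, with $x = p$ and $t = 0$ in part 2.

Otherwise $|S| = K+1$. For $\ell \in S$ let $v_\ell = \beta^{S \setminus \{\ell\}}$. Since $r_S$ has no zero, $r_\ell(v_\ell) \neq 0$. The affine function $w_\ell(x) = r_\ell(x)/r_\ell(v_\ell)$ equals one at $v_\ell$ and zero at every other $v_j$. Hence
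\begin{equation}\label{eq:bary}
	w_\ell\Big( \sum_{j \in S} a_j v_j \Big) = a_\ell
	\qquad\text{whenever } \sum_{j \in S} a_j = 1 .
\end{equation}
Different weights thus give different points. So the $K+1$ points $v_j$ are affinely independent, and every $x \in \R^K$ is an affine combination of them. By \eqref{eq:bary} its weights are the numbers $w_\ell(x)$. These therefore sum to one, determine $x$, and are all nonnegative exactly when $x \in \cP_S$. Note also that $\delta_\ell(x)$ is a fixed positive multiple of $|w_\ell(x)|$.
\begin{enumerate}
\item We have $w_\ell(x) \leq |w_\ell(x)| \leq |w_\ell(b)| = w_\ell(b)$ for all $\ell \in S$. Both ends sum to one, so equality holds throughout and $x = b$.

\item Some $w_\ell(b)$ is negative. So $\delta_S(b) \neq 0$ and $t = 1 / \sum_{j \in S} |w_j(b)| < 1$. Let
\[
	x = \sum_{j \in S} t\,|w_j(b)|\, v_j .
\]
By \eqref{eq:bary}, $w_\ell(x) = t\,|w_\ell(b)|$ for all $\ell \in S$. Thus $\delta_S(x) = t\,\delta_S(b)$. \qedhere
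\end{enumerate}
\end{proof}

The second lemma lets us combine the blocks.

\begin{lemma}[Helly's theorem]\label{lem:helly}
Let $C_1,\ldots,C_n \subseteq \R^K$ be convex. If any $K+1$ or fewer of them have a common point, then all of them do.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:helly}]
There is nothing to prove for $n \leq K+1$. For larger $n$, induction gives points $x_j \in \bigcap_{\ell \neq j} C_\ell$ for $j = 1,\ldots,n$. The $n$ vectors $(1,x_j) \in \R^{K+1}$ are linearly dependent, so $\sum_j a_j = 0$ and $\sum_j a_j x_j = 0$ for some $a \neq 0$. Scale $a$ so that its positive entries sum to one. Then
\[
	x = \sum_{j : a_j > 0} a_j x_j = \sum_{j : a_j < 0} (-a_j) x_j
\]
writes one point as two convex combinations. For each $\ell$, at least one of the two omits the index $\ell$, and so uses only points of $C_\ell$. Hence $x \in C_\ell$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
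We use the description of $\cB(\delta)$ in lemma \ref{lem:id} throughout. In particular, $b \in \cB(\delta(b))$ for every $b$.

\medskip
\noindent\textbf{Step 1.} \emph{If $b \in \cP$, then $\cB(\delta(b)) = \{b\}$.} Apply part 1 of lemma \ref{lem:block} to a block $S$ with $b \in \cP_S$.

\medskip
\noindent\textbf{Step 2.} \emph{If $b \notin \cP$, then $\delta(x) < \delta(b)$ for some $x$.} For each block $S$, part 2 of lemma \ref{lem:block} gives a point $x^S$ and a factor $t^S \in [0,1)$. Let $t < 1$ be the largest of these finitely many factors, and consider the convex sets
\[
	C_\ell = \{ x \in \R^K : \delta_\ell(x) \leq t\,\delta_\ell(b) \}, \qquad \ell \in \cR .
\]
Any $K+1$ or fewer indices in $\cR$ lie in some block $S$, and the corresponding sets all contain $x^S$. By lemma \ref{lem:helly}, there is an $x$ with $\delta_{\cR}(x) \leq t\,\delta_{\cR}(b)$. Lemma \ref{lem:block} also gives $\delta_{\cR}(b) \neq 0$, and $\delta_\ell(\cdot)$ is constant for $\ell \notin \cR$. Hence $\delta(x) < \delta(b)$.

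\medskip
\noindent\textbf{Step 3.} \emph{The frontier.} Let $b \in \cP$ and $0 \leq \tilde\delta < \delta(b)$. The set $\cB(\tilde\delta)$ excludes $b$ and is contained in $\cB(\delta(b)) = \{b\}$, so it is empty. Thus $\delta(b) \in \FF$.

Conversely, let $\delta \in \FF$ and pick $b \in \cB(\delta)$, so that $\delta(b) \leq \delta$. No $x$ has $\delta(x) < \delta$, because $\cB(\delta(x))$ is never empty. Hence $\delta(b) = \delta$, and then $b \in \cP$ by step 2.

This proves $\FF = \{ \delta(b) : b \in \cP \}$. By step 1, $\FAS = \bigcup_{b \in \cP} \cB(\delta(b)) = \cP$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:linear}]
Every point of $\cP$ is a convex combination of the $\beta^J$, which gives one inclusion. For the other, pass from a minimizing $J$ to a maximizing $J$ by swapping one index at a time. The union of two consecutive sets is a block, so the segment joining their estimands lies in $\cP$. Along the resulting path, $\alpha' b$ takes every value between the minimum and the maximum.
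\end{proof}

\begin{proof}[Proof of corollary \ref{cor:K1}]
Since $\Pi \neq 0$, assumption \ref{as:rel} holds, and $\beta^{\{\ell\}} = \psi_\ell/\pi_\ell$ for $\ell \in \cR$. Apply theorem \ref{thm:main}, and corollary \ref{cor:linear} with $\alpha = 1$.
\end{proof}

\end{document}
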